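# A Staircase of Minimax Rates for Localizing Fixed-Size Changes in Strongly Transitive Pairwise Comparison Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong stochastic transitivity (SST) is a standard nonparametric relaxation of the Bradley-Terry-Luce model. We study how accurately one can localize a change between two SST models on $n$ items, when one uniformly chosen pair is compared at each of $4\Delta$ times and at least $\Delta$ comparisons fall on each side of the change. For every fixed root-mean-square jump size $\kappa$ outside a countable set, the minimax localization error is of exact order $\min\{\Delta,(1+n/\Delta)^k\}$, with constants depending on $\kappa$. The exponent $k$ is an integer of order $\kappa^{-2}$. The problem therefore has infinitely many phases, and consistency is possible exactly when $\Delta\gg n^{k/(k+1)}$. A linear-time estimator based on counting trees attains the rate. For all large $n$, all small $\kappa$ and all $\Delta$, we also prove the lower bound $c\min\{\Delta,\kappa^{-2}(1+n/\Delta)^{c/\kappa^2}\}$ with a universal constant $c$. Its exponent has the right order when $\Delta\le\kappa n$.

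## 1 Introduction

Pairwise comparisons often arrive as a time series, and the preferences behind them can shift suddenly. Li, Wang and Rinaldo (2022) gave localization guarantees for such shifts in the Bradley-Terry-Luce (BTL) model. In that model, item $i$ beats item $j$ with probability $P_{ij}=1/(1+e^{\theta_j-\theta_i})$.

In their appendix, Li et al. try two procedures that make sense beyond BTL. One is built on the two-sample statistic of Rastogi et al. (2022), which needs repeated comparisons of the same pair and loses power on short segments. The other tracks Borda counts and does well in their simulations. However, they exhibit two $3\times3$ SST matrices with identical row sums, so Borda counts can miss a change. They leave a quantitative theory for future work.

That example raises the question studied here. If the data are only known to be transitive, how well can a change be hidden from every procedure? We show that equality of Borda scores is the first of an infinite sequence of obstructions, and that this sequence determines the minimax rate.

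**Contributions**

Pairs are sampled uniformly from the complete graph throughout. The segment length is $\Delta$ and the jump size is $\kappa$.

- **Exact rates for fixed jumps.** There are critical sizes $2=\kappa_1\ge\kappa_2\ge\cdots$ with the following property. For one change point and fixed $\kappa\in(\kappa_{k+1},\kappa_k)$, the minimax error is of order $\min\{\Delta,(1+n/\Delta)^k\}$ (Theorem 1).
- **Hidden changes of optimal size.** We prove that $\kappa_k^2\asymp1/k$ (Theorem 2). The main construction is an explicit pair of transitive models, at squared distance of order $1/k$, that no tree of $k$ comparisons among random items can distinguish.
- **A lower bound at every sample size.** Theorem 3 allows $\kappa$ to vanish. For large $n$, small $\kappa$ and $\Delta\ge n$, the error grows at least exponentially in $n/(\Delta\kappa^2)$ until it is of order $\Delta$. Our upper bounds for vanishing jumps match only in the two ranges given in Remark 3.
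- **Methodology.** For fixed $\kappa$ the estimator runs in linear time and needs no bound on the dynamic range. It extends to an unknown number of change points (Theorem 4).

**Related work**

The closest work is Li et al. (2022). Han and Lee (2024) add covariates to their model, and Lu, Shi and Tian (2025) study changes in groups of items. All three papers work with parametric scores.

For static SST models, Shah et al. (2017) and Mao, Pananjady and Wainwright (2020) study estimation. Rastogi et al. (2022) study two-sample testing with at least a constant number of comparisons per pair. In our normalization, their test needs order $n/\kappa^2$ comparisons, and their information-theoretic lower bound under SST is of order $\sqrt n/\kappa^2$. Our sharpest results concern data with far fewer comparisons than items.

Several ingredients of the proofs come from elsewhere. Tree densities describe the local law of sparse random graphs (Bollobás and Riordan, 2011). Moment matching and polynomial approximation are paired in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Matching moments gives lower bounds of the form $n^{1-1/k}$ for support size estimation (Raskhodnikova et al., 2009). Replacing noise by erasures is the information-percolation method (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). Estimating a direction and then scanning the projected series follows Wang and Samworth (2018). The relation between row sums and row distances in monotone matrices is familiar from SST estimation (Chatterjee and Mukherjee, 2019). To our knowledge, the transitive construction, the order of $\kappa_k$ and the resulting localization rates are new.

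## 2 Model and assumptions

We encode winning probabilities by $U_{ij}=2P_{ij}-1$. The class $\mathrm{SST}_n$ consists of the skew-symmetric matrices $U\in[-1,1]^{n\times n}$ whose rows are totally ordered entrywise. Every BTL model belongs to it. Write
$$\langle A,B\rangle=n^{-2}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|^2=\langle A,A\rangle .$$
The Borda score of item $i$ is $s_i=n^{-1}\sum_jU_{ij}$. Since the rows are ordered,
$$n^{-1}\sum_j|U_{ij}-U_{i'j}|=|s_i-s_{i'}|. \tag{1}$$

At each time $t\in[T]$, independently, we observe a uniform ordered pair $(i_t,j_t)$ of distinct items and an outcome $y_t\in\{-1,1\}$. The conditional mean of $y_t$ is the $(i_t,j_t)$ entry of a matrix $U(t)\in\mathrm{SST}_n$.

In the single change point model, $T=4\Delta$ and
$$U(t)=\begin{cases}U,&t\le\eta,\\ V,&t>\eta,\end{cases}\qquad \Delta\le\eta\le3\Delta,\qquad\|U-V\|\ge\kappa, \tag{2}$$
with $U,V,\eta$ unknown. The *minimax localization error* $r^*=r^*(n,\Delta,\kappa)$ is the least integer $r\ge1$ for which some estimator satisfies $\mathbb P(|\hat\eta-\eta|\ge r)\le1/4$ throughout (2). Always $1\le r^*\le\Delta+1$. We say that consistent localization is possible if $r^*/\Delta\to0$.

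The letters $c,C$ denote positive constants. They are universal unless a subscript shows a dependence.

**Remark 1 (Comparison with BTL).** The sampling scheme is that of Li et al. (2022) on the complete graph, with each pair oriented at random. For centered BTL scores of bounded dynamic range, $\|\theta-\theta'\|_2^2\asymp n\|U-V\|^2$. Their signal-to-noise condition for one change then reads $\Delta\kappa^2\gg n\log(Tn)$, and their error bound is of order $n\log(Tn)/\kappa^2$.

We now define the critical jump sizes. Let $F$ be a tree with oriented edges, and place a $q\times q$ matrix $W_e$ on each edge $e$. The *tree density* is
$$\operatorname{dens}(F,W)=\mathbb E\prod_{e=(u,v)}W_e(x_u,x_v),$$
where the labels $x_v$ are independent and uniform on $[q]$. For skew-symmetric matrices, reversing an edge only changes the sign.

Given $U,V\in\mathrm{SST}_q$, consider all trees with at most $k$ edges, each edge carrying $U$ or $V$. Let $\omega_k(U,V)$ be the largest absolute change in density caused by switching one edge from $U$ to $V$. Define
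$$\kappa_k=\lim_{\varepsilon\downarrow0}\ \sup\big\{\|U-V\|:\ q\ge1,\ U,V\in\mathrm{SST}_q,\ \omega_k(U,V)\le\varepsilon\big\}. \tag{3}$$
This is the largest jump that can be hidden from trees with $k$ edges. The sequence is nonincreasing and does not depend on $n$ or $\Delta$.

**Remark 2 (The first two levels).** A single edge has density zero, so $\kappa_1=2$. Two-edge densities are, up to sign, inner products of Borda vectors. Hence $\omega_2(U,V)=0$ exactly when $U$ and $V$ have the same Borda scores. The example of Li et al. shows that $\kappa_2>0$.

## 3 Main results

Our first result gives the rate for a jump of fixed size.

**Theorem 1.** *Let $k\ge1$ and $\kappa_{k+1}<\kappa<\kappa_k$. For all $n\ge2$ and $\Delta\ge1$,*
$$c_\kappa\min\Big\{\Delta,\Big(1+\frac n\Delta\Big)^k\Big\}\le r^*\le C_\kappa\min\Big\{\Delta,\Big(1+\frac n\Delta\Big)^k\Big\}.$$

For intuition, suppose $\Delta\ll n$. In the worst case, a comparison is informative only when it lies in a tree of $k+1$ comparisons. This happens about once every $(n/\Delta)^k$ time steps.

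The next theorem locates the steps of this staircase.

**Theorem 2.** *For every $k\ge1$, we have $c/k\le\kappa_k^2\le C/k$.*

Thus Theorem 1 covers every $\kappa\in(0,2)$ outside the countable set $\{\kappa_k\}$. Its exponent satisfies $k\asymp\kappa^{-2}$, and infinitely many exponents occur.

**Corollary.** *Fix $\kappa\in(\kappa_{k+1},\kappa_k)$ and let $n\to\infty$. Consistent localization is possible if and only if $\Delta/n^{k/(k+1)}\to\infty$. Testing $U=V$ against $\|U-V\|\ge\kappa$ over $\mathrm{SST}_n$, with both error probabilities at most $1/4$, takes order $n^{k/(k+1)}$ uniformly sampled comparisons from each model.*

In terms of the jump size, the threshold is $n^{1-\Theta(\kappa^2)}$. We next allow $\kappa$ to depend on $n$ and $\Delta$.

**Theorem 3.** *There are universal constants $c,C,n_0$ such that the following hold for all $n\ge n_0$, $\Delta\ge1$ and $0<\kappa\le c$.*

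*(a)* $\displaystyle r^*\ge c\min\Big\{\Delta,\ \kappa^{-2}\Big(1+\frac n\Delta\Big)^{c/\kappa^2}\Big\}.$

*(b)* $\displaystyle r^*\le\Big(2+\frac n{\Delta\kappa^2}\Big)^{C/\kappa^2}.$

*(c) If $n\kappa^2\ge\log(1/\kappa)$ and $\Delta\kappa^2\ge Cn\log(1/\kappa)$, then $r^*\le C/\kappa^2$.*

**Remark 3 (On sharpness).** If $\Delta\le\kappa n$, the bound in (b) is at most $(n/\Delta)^{4C/\kappa^2}$. It then matches (a) up to the constant in the exponent. Under the conditions of (c), the bounds match and $r^*\asymp\kappa^{-2}$. Outside these two ranges we do not determine the rate for vanishing $\kappa$.

**Remark 4 (On the signal-to-noise condition).** Suppose $n\kappa^2\ge\log(1/\kappa)$. The condition in Remark 1 then implies the condition in (c). So on the complete graph, the guarantee of Li et al. for one change extends to all SST models. At constant success probability, the error also improves by a factor $n\log(Tn)$, although the estimator used for (c) is not efficient.

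Part (a) limits how far the condition can be relaxed over SST. For $\Delta\ge n$ it gives
$$r^*\ge c\min\big\{\Delta,\ \kappa^{-2}\,2^{cn/(\Delta\kappa^2)}\big\}.$$

The estimator behind Theorems 1 and 3(b) has two steps. The first builds a list of candidate score matrices from the two ends of the series.

> **Algorithm 1: Tree scores.**
>
> **Input:** $4\Delta$ observations and an integer $k$.
>
> 1. Let $N=\lfloor\Delta/(2k)\rfloor$. Split the first $kN$ observations into $k$ batches of size $N$, and do the same with the last $kN$. For each batch form
> $$\frac{n(n-1)}N\sum_{t\in\text{batch}}y_t\,e_{i_t}e_{j_t}^\top.$$
> Call these matrices $\hat U_1,\dots,\hat U_k$ and $\hat V_1,\dots,\hat V_k$.
> 2. Take every $\ell\in[k]$, every choice of parents $p(v)\in\{0,0',1,\dots,v-1\}$ and every choice of $\hat M_v\in\{\hat U_v,\hat V_v\}$, for $v\in[\ell]$. Set
> $$w(x_0,x_{0'})=n^{-\ell}\sum_{x_1,\dots,x_\ell\in[n]}\ \prod_{v=1}^\ell\hat M_v(x_{p(v)},x_v). \tag{4}$$
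>
> **Output:** the list $\mathcal W$ of all $\pm w/\|w\|$, with $0/0=0$.

The second step selects one score and scans the middle of the series. Put $Z_t(w)=\frac{n-1}n\,y_t\,w(i_t,j_t)$, so that
$$\mathbb EZ_t(w)=\langle w,U(t)\rangle,\qquad\operatorname{Var}Z_t(w)\le\|w\|^2. \tag{5}$$

> **Algorithm 2: Select and scan.**
>
> **Input:** $4\Delta$ observations, a list $\mathcal W$ and a level $\delta$.
>
> 1. Let $L=\lceil8\log(2|\mathcal W|/\delta)\rceil$ and $\tau=4\sqrt{L/\Delta}$.
> 2. Let $\mathcal I_-$ be the last $\lceil\Delta/2\rceil$ times of $(0,\Delta]$, and $\mathcal I_+$ the first $\lceil\Delta/2\rceil$ times of $(3\Delta,4\Delta]$. In each, form $L$ disjoint groups of size $\lfloor\Delta/(2L)\rfloor$. Let $\hat\mu_\pm(w)$ be the median of the group averages of $Z_t(w)$.
> 3. Choose $\hat w\in\mathcal W$ maximizing $\hat\mu_-(w)-\hat\mu_+(w)$. If the maximum is at most $2\tau$, return "no change".
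>
> **Output:** otherwise,
> $$\hat\eta\in\arg\max_{\Delta\le s\le3\Delta}\ \sum_{t=\Delta+1}^s\Big(Z_t(\hat w)-\frac{\hat\mu_-(\hat w)+\hat\mu_+(\hat w)}2\Big).$$

Each matrix (4) has rank at most one, and its two factors are computed by sparse matrix-vector products starting from the leaves. The total cost is $e^{O(k\log2k)}(n+\Delta)$ operations.

Running the two algorithms on sliding windows handles several changes.

**Theorem 4.** *Let $k\ge1$, $\kappa>\kappa_{k+1}$ and $\alpha\in(0,1)$. Suppose $U(t)$ is constant on the segments $(\eta_j,\eta_{j+1}]$, where $0=\eta_0<\dots<\eta_{K+1}=T$. Suppose each segment has length at least $\Delta$, each jump has size at least $\kappa$, and*
$$\Delta\ge C_{k,\kappa}\,\frac{K+1}\alpha\Big(1+\frac n\Delta\Big)^k\log\frac{2T}{\alpha\Delta}.$$
*Then a procedure tuned only by $k,\Delta,\alpha$ satisfies*
$$\mathbb P\Big\{\hat K=K,\ \ \max_{j\in[K]}|\hat\eta_j-\eta_j|\le C_{k,\kappa}\frac{K^2}{\alpha^2}\Big(1+\frac n\Delta\Big)^k\Big\}\ge1-\alpha.$$

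We do not claim that the dependence on $K$ or $\alpha$ is optimal.

## 4 Conclusions

Under uniform sampling, transitivity alone allows a change of any fixed size to be localized with polynomially fewer comparisons than items. The saving in the exponent is of order $\kappa^2$, and no procedure saves more.

Several questions remain. First, we do not know whether Theorem 3(a) is sharp outside the ranges in Remark 3. Second, we have not determined the rate at $\kappa=\kappa_k$, or whether every integer exponent occurs. Third, general comparison graphs are not covered. Finally, our lower bounds concern the SST class, and we make no claim that they hold within BTL.

## Appendix: Proof

Section A.1 derives the theorems from the four propositions of Section A.2. Section A.3 proves the supporting lemmas.

### A.1 Proof of main theorems

**Proof of Theorem 1.** Since $\kappa>\kappa_{k+1}$, definition (3) gives $\omega\in(0,1]$, depending only on $\kappa$, such that $\|U-V\|\ge\kappa$ implies $\omega_{k+1}(U,V)\ge\omega$. The upper bound follows from Proposition 2 and $r^*\le2\Delta$.

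For the lower bound, fix $\lambda\in(\kappa,\kappa_k)$ and put $\gamma=1-\kappa^2/\lambda^2$. If $n\ge640/(\gamma\lambda)^2$ and $\Delta\le n/88$, Proposition 1 with $a=1$ gives
$$r^*\ge\min\Big\{\Delta,\ \frac1{32}\Big(\frac n{44\Delta}\Big)^k\Big\}.$$
Otherwise $(1+n/\Delta)^k\le C_\kappa$, and $r^*\ge1$ suffices. ∎

**Proof of Theorem 2.** The lower bound is Proposition 3. Proposition 4 and (3) give $\kappa_{2d+2}^2\le16C_J/d$ for every $d\ge1$. The upper bound follows because $\kappa_k$ is nonincreasing and at most $2$. ∎

**Proof of the Corollary.** The first claim follows from Theorem 1.

The decision in step 3 of Algorithm 2 uses only the first and last $\Delta$ observations. By Proposition 2 with $\alpha=\delta=1/16$, it is a valid test once $\Delta\ge C_\kappa n^{k/(k+1)}$.

Conversely, let $\Delta\le c_\kappa n^{k/(k+1)}$ with $n$ large. Proposition 1 applies as in the proof of Theorem 1, with $r_0=\Delta$. It gives $\mathrm{TV}(\mathbb P_{3\Delta},\mathbb P_{4\Delta})\le0.4$. A valid test, applied to the first and last $\Delta$ observations, would force this distance to be at least $0.95\cdot\frac34-\frac14>0.4$. ∎

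**Proof of Theorem 3.** (a) By Theorem 2, there is $b\in(0,1/2]$ with $\kappa_k^2>2b/k$ for all $k$. Assume $\kappa^2\le b$, and set
$$x=\frac n\Delta,\qquad B=\max\Big\{2,\frac x{44}\Big\},\qquad k_*=\frac b{\kappa^2}\min\Big\{1,\frac x{88}\Big\},\qquad k_n=\Big\lfloor\frac{bn}{1280}\Big\rfloor.$$
For any integer $1\le k\le\min\{k_*,k_n\}$, apply Proposition 1 with $\lambda^2=2b/k$, $\gamma=1/2$ and $a^2=k\kappa^2/b$. Its conditions hold, and $\beta\le1/B$. Since $B^{k/2}\ge k/2$,
$$r^*\ge\min\Big\{\Delta,\ \frac b{64\kappa^2}B^{k/2}\Big\}. \tag{6}$$
Take $n_0$ large enough that $k_n\ge1$. There are three cases.

*Case 1: $1\le k_*\le k_n$.* Take $k=\lfloor k_*\rfloor\ge k_*/2$. The claim follows from (6), because $\min\{1,x/88\}\log B\ge c\log(1+x)$ for all $x>0$.

*Case 2: $k_*>k_n$.* Take $k=k_n$. Since $k_*>1$, we have $\kappa^{-2}\ge\Delta/n$. Also $b\,2^{k_n/2}\ge64n$ for large $n$. So (6) gives $r^*\ge\Delta$.

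*Case 3: $k_*<1$.* Here $x/\kappa^2<88/b$, so $(1+x)^{c/\kappa^2}$ is bounded. It suffices to show $r^*\ge\min\{\Delta,1/(8\kappa^2)\}$. Take $U_{ij}=\sqrt2\,\kappa\operatorname{sign}(i-j)$ and $V=0$, and suppose $r^*\le\Delta$. The laws with $\eta=\Delta+2r^*$ and $\eta=\Delta$ must be at total variation distance at least $1/2$. Their Kullback-Leibler divergence is at most $4r^*\kappa^2$. Pinsker's inequality gives the claim.

(b) Take $d=\lceil16C_J/\kappa^2\rceil$ and $k=2d+1$. Proposition 4 gives $\omega_{k+1}(U,V)\ge e^{-C/\kappa^2}$ throughout (2). Insert this in Proposition 2.

(c) Take a $(\kappa/8)$-net of $\mathrm{SST}_n$ from Lemma 5. Let $\mathcal W$ list the normalized differences of its distinct elements. Since $n\kappa^2\ge\log(1/\kappa)$, we have $\log|\mathcal W|\le Cn\log(1/\kappa)$.

Some difference $D'$ is within $\kappa/4$ of $U-V$. For this difference,
$$\big\langle D'/\|D'\|,\,U-V\big\rangle\ge\|D'\|-\kappa/4\ge\kappa/2.$$
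Apply Lemma 3 with $\rho=\kappa/2$ and $\alpha=\delta=1/8$. ∎

**Proof of Theorem 4.** Let $h=\lfloor\Delta/10\rfloor$ and $\delta=\alpha h/(4T)$. The procedure has three stages.

1. For each multiple $s$ of $h$ in $[2h,T-2h]$, run Algorithms 1 and 2 on $(s-2h,s+2h]$. Flag $s$ if an estimate is returned.
2. Moving from left to right, keep the first flagged point, and then each flagged point more than $4h$ beyond the last one kept.
3. For each kept $s$, run the algorithms on $(s-4h,s+4h]$ and report the estimate.

Choose $\omega$ as in the proof of Theorem 1. We use Proposition 2 with $\alpha'=\alpha/(30(K+1))$ in place of $\alpha$. Its sample size condition holds for both window lengths by hypothesis. Apply it to the following deterministic collection of windows:

- all stage 1 windows with no change, of which there are at most $T/h$;
- for each $\eta_j$, one stage 1 window with $|s-\eta_j|\le h$;
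- for each $\eta_j$, the at most four possible stage 3 windows with $|s-\eta_j|<2h$.

Each window of the last two kinds contains exactly one change, which lies in its middle half. The total failure probability is at most $\delta T/h+5K(3\alpha'+\delta)\le\alpha$.

Outside the failure event, every flagged point is at distance less than $2h$ from a change point, and every change point has such a flagged point. Flagged points near different change points are more than $6h$ apart. So exactly one point is kept for each change, and stage 3 has the stated accuracy. ∎

### A.2 Main propositions

**Proposition 1 (Indistinguishable locations).** *Let $k\ge1$, $0<\lambda<\kappa_k$, $\gamma\in(0,1)$ and $a\in(0,1]$ satisfy*
$$\kappa^2\le(1-\gamma)a^2\lambda^2,\qquad n\gamma^2\lambda^2\ge640,\qquad\beta:=44a^2\Delta/n\le1/2.$$
*Put $r_0=\min\{\Delta,1/(32a^2\beta^k)\}$. There is a prior on $(U,V)\in\mathrm{SST}_n^2$ with two properties.*

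1. *The event $\|U-V\|\ge\kappa$ has probability at least $0.95$.*
2. *The mixture laws $\mathbb P_\eta$ of the $4\Delta$ observations satisfy $\mathrm{TV}(\mathbb P_\eta,\mathbb P_{\eta'})\le0.4$ whenever $0\le\eta<\eta'\le4\Delta$ and $\eta'-\eta\le2r_0$.*

*Consequently $r^*>r_0$.*

**Proof.** Let $\varepsilon>0$, to be chosen below. By (3), there are $q$ and $A,B\in\mathrm{SST}_q$ with $\nu:=\|A-B\|>\lambda$ and $\omega_k(A,B)\le\varepsilon$. Draw independent uniform labels $x_1,\dots,x_n\in[q]$, and set
$$U_{ij}=aA(x_i,x_j),\qquad V_{ij}=aB(x_i,x_j).$$
Both matrices belong to $\mathrm{SST}_n$.

The variable $\|U-V\|^2/a^2$ is $(1-1/n)$ times a U-statistic of order two. Its kernel $(A-B)^2$ has mean $\nu^2$ and second moment at most $4\nu^2$. The variance of such a U-statistic is at most $2/n$ times that of its kernel (Hoeffding, 1948). The hypotheses imply $1/n\le\gamma/2$, so Chebyshev's inequality gives
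$$\mathbb P\big(\|U-V\|^2<(1-\gamma)a^2\nu^2\big)\le\frac{32}{n\gamma^2\nu^2}\le0.05.$$
This proves the first property.

For the second, generate outcomes $z_t$ from the unscaled matrices $U/a$ and $V/a$. Multiplying the $z_t$ by independent signs of mean $a$ produces the actual outcomes. Consider instead the *erased experiment*, in which all pairs are observed and each $z_t$ is retained independently with probability $a^2$. By Lemma 1, it suffices to show that the two erased laws are within $0.11$ in total variation, since $2\log2\cdot0.11<0.4^2$.

The retained comparisons form a multigraph whose law does not depend on $\eta$ and which is independent of the labels. Call it *good* if every retained time in $(\eta,\eta']$ lies in a component that is a tree with at most $k$ edges. By Lemma 2,
$$\mathbb P(\text{not good})\le2r_0a^2\Big(\beta^k+\frac{3\beta}n\Big)\le\frac1{16}+\frac{3\beta^2}{22}<0.1.$$

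Condition on the pairs and the retained times, and suppose the multigraph is good. Distinct components use independent labels, so their outcomes are independent. Components with no time in $(\eta,\eta']$ have the same law under both hypotheses.

Every other component is a tree whose edge set $E$ has size at most $k$. The probability of its outcome vector is
$$2^{-|E|}\sum_{S\subseteq E}\Big(\prod_{t\in S}z_t\Big)\,\mathbb E\prod_{t\in S}W_t(x_{i_t},x_{j_t}),\qquad W_t\in\{A,B\}.$$
Each expectation is a product of tree densities, all bounded by $1$ in absolute value. Switching one $W_t$ changes it by at most $\varepsilon$. The two conditional laws are therefore within $C_\Delta\varepsilon$ in total variation, with a constant that does not depend on $q$, $A$ or $B$. Choose $\varepsilon$ so that $C_\Delta\varepsilon\le0.01$. This proves the second property.

Finally, suppose $r^*\le r_0$, and take $\eta=\Delta$ and $\eta'=\Delta+2r^*$. For an estimator attaining $r^*$, the events $|\hat\eta-\eta|<r^*$ and $|\hat\eta-\eta'|<r^*$ are disjoint. Each has probability at least $0.95\cdot\frac34$ under its own mixture. This forces $\mathrm{TV}\ge0.425$, a contradiction. ∎

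**Proposition 2 (Accuracy of the tree scan).** *Let $k\ge1$, $\omega\in(0,1]$ and $\alpha,\delta\in(0,1)$. Put $\Lambda=(1+4kn/\Delta)^k$, and suppose*
$$\Delta\ge Ck^2\Lambda\log(2/\delta)/(\alpha\omega^2). \tag{7}$$
*Run Algorithms 1 and 2 on data with $\Delta\le\eta\le3\Delta$.*

1. *If $U=V$, the output is "no change" with probability at least $1-\delta$.*
2. *If $\omega_{k+1}(U,V)\ge\omega$, then with probability at least $1-3\alpha-\delta$ an estimate is returned and $|\hat\eta-\eta|<256\Lambda/(\alpha\omega)^2$.*

*If $\omega_{k+1}(U,V)\ge\omega$ throughout (2), then $r^*\le Ck^2\Lambda/\omega^2$, whether or not (7) holds.*

**Proof.** There are at most $2\sum_{\ell\le k}2^\ell(\ell+1)!$ scores, so $L\le Ck^2\log(2/\delta)$. Condition (7) implies $\Delta\ge2L$ and $N\ge\Delta/(4k)$. The list $\mathcal W$ is independent of the observations used in Algorithm 2. The first claim therefore follows from Lemma 3.

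For the second, write $D=U-V$. Choose a tree, an assignment of $U$ and $V$, and a switched edge that attain $\omega_{k+1}(U,V)$. Name the ends of that edge $0$ and $0'$, and number the other $\ell$ vertices so that parents precede children. Here $1\le\ell\le k$ by Remark 2. The batch matrices are independent and unbiased. Hence the corresponding score (4) satisfies $|\mathbb E\langle w,D\rangle|\ge\omega$.

By Lemma 4 and the inequalities of Markov and Chebyshev,
$$\mathbb P\big(\|w\|^2>\Lambda/\alpha\big)\le\alpha,\qquad\mathbb P\big(|\langle w,D\rangle|<\omega/2\big)\le\frac{64k^2\Lambda}{\Delta\omega^2}\le\alpha.$$
Outside these events, some member of $\mathcal W$ has inner product at least $\rho$ with $D$, where $\rho^2=\alpha\omega^2/(4\Lambda)$. Condition (7) gives $\rho\ge12\tau$, and Lemma 3 proves the second claim.

For the last statement take $\alpha=\delta=1/16$. If (7) fails, use $r^*\le2\Delta$. ∎

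The next proposition is the main construction. Monotonicity forces a derivative to be nonnegative, so we hide a high-frequency oscillation inside a nonnegative spike of that derivative. Integration turns the oscillation into a change of constant height on a band of width $1/k$. The remaining terms make the kernels map polynomials to polynomials of only slightly larger degree, which keeps the oscillation invisible to small trees.

**Proposition 3 (Changes hidden from small trees).** *For every $k\ge1$, $\kappa_k^2\ge c/k$.*

**Proof.** *Step 1: two smoothed sawtooth functions.* Let $M=5k$, and let
$$\Phi(u)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{iju}=\frac{\sin^2(Mu/2)}{M\sin^2(u/2)}$$
be the Fejér kernel. Define
$$G_\pm(u)=\int_0^u\big\{\Phi(v)(1\pm\cos2Mv)-1\big\}\,dv,\qquad H=G_+-G_-.$$
The frequencies of $\Phi(v)\cos2Mv$ satisfy $M<|j|<3M$. Each integrand is thus even with mean zero. So $G_\pm$ are odd trigonometric polynomials, and $H$ has only frequencies $|j|>M$. Moreover,
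$$|G_\pm|\le\pi,\qquad G_\pm'\ge-1,\qquad|\sin(u/2)\,G_\pm'(u)|\le2. \tag{8}$$
The first two bounds hold because $\Phi(v)(1\pm\cos2Mv)$ is nonnegative and has integral $\pi$ over $[0,\pi]$. The third follows from $|\sin(u/2)|\,\Phi(u)\le1$.

*Step 2: two transitive kernels.* Set
$$Q_\pm(x,y)=(\sin x+\sin y)\,G_\pm(x-y)+(\sin x-\sin y)\,G_\pm(x+y),$$
$$W_\pm(x,y)=\tfrac1{60}\big\{25(\cos y-\cos x)+\sin^2x\,\sin^2y\;Q_\pm(x,y)\big\}.$$
These functions are skew-symmetric and even in each variable. On $[0,\pi]^2$ we have $|Q_\pm|\le2\pi$, so $|W_\pm|\le1$.

On that square, $|\sin x-\sin y|\le\sin x+\sin y\le2\sin\frac{x+y}2$. By (8),
$$\begin{aligned}\partial_xQ_\pm={}&\cos x\,\{G_\pm(x-y)+G_\pm(x+y)\}+(\sin x+\sin y)\,G_\pm'(x-y)\\&+(\sin x-\sin y)\,G_\pm'(x+y)\ \ge\ -2\pi-2-4.\end{aligned}$$
It follows that
$$60\,\partial_xW_\pm\ge\sin x\,\{25-4\pi-(2\pi+6)\}\ge0.$$
Both kernels are therefore nondecreasing in $x$ on $[0,\pi]^2$.

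*Step 3: the tree densities agree.* Let $\mathcal P_d$ be the space of even trigonometric polynomials of degree at most $d$. Write $(W_\pm f)(x)=\pi^{-1}\int_0^\pi W_\pm(x,y)f(y)\,dy$.

Take $f\in\mathcal P_d$ and put $\tilde f(y)=f(y)\sin^2y$. Substituting $y\mapsto-y$ in the second term of $Q_\pm$ gives
$$\int_0^\pi Q_\pm(x,y)\tilde f(y)\,dy=\int_{-\pi}^\pi(\sin x+\sin y)\,G_\pm(x-y)\,\tilde f(y)\,dy.$$
The right side has degree at most $d+3$ in $x$. It involves only the Fourier coefficients of $G_\pm$ with $|j|\le d+3$. Hence
$$W_\pm\mathcal P_d\subseteq\mathcal P_{d+5},\qquad W_+f=W_-f\quad\text{for }f\in\mathcal P_d\text{ with }d+3\le M. \tag{9}$$

Consider a rooted tree with $j\le k$ edges, oriented away from the root, each carrying $W_+$ or $W_-$. Integrate all labels except that of the root uniformly over $[0,\pi]$. The result is a product, over the children of the root, of $W_\pm$ applied to the corresponding function for the child's subtree. By induction and (9), it lies in $\mathcal P_{5j}$ and does not depend on which kernel each edge carries. Integrating the root shows that the tree density does not depend on this choice either.

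*Step 4: the kernels are far apart.* We have $60(W_+-W_-)(x,y)=R(x,y)+R(x,-y)$, where
$$R(x,y)=\sin^2x\,\sin^2y\,(\sin x+\sin y)\,H(x-y).$$
Each frequency of $R$ has the form $(j+p,-j+p')$ with $|j|>M\ge5$ and $|p|,|p'|\le3$. Its two coordinates have opposite signs. The frequencies of $R(x,-y)$ have coordinates of equal sign, so the two terms are orthogonal on $[-\pi,\pi]^2$. By evenness,
$$\frac1{\pi^2}\iint_{[0,\pi]^2}(W_+-W_-)^2=\frac2{3600}\cdot\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}R^2.$$

For $0\le u\le1/(2M)$ we have $\Phi(u)\ge4M/\pi^2$ and $\cos2Mu\ge1/2$, so $H'(u)\ge4M/\pi^2$. Thus $H\ge\pi^{-2}$ on $[1/(4M),1/(2M)]$. It follows that $R\ge c$ whenever $y\in[\pi/4,\pi/2]$ and $x-y$ lies in that interval. This region has area $\pi/(16M)$, so the squared distance is at least $c/k$.

*Step 5: matrices.* By Step 2, the matrices $\big(W_\pm(\pi i/q,\pi j/q)\big)_{i,j\in[q]}$ belong to $\mathrm{SST}_q$. Their tree densities and squared distance are Riemann sums for the integrals above. As $q\to\infty$, their $\omega_k$ tends to zero and their squared distance tends to a limit of at least $c/k$. Now apply (3). ∎

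For the converse we use Jackson's kernels (DeVore and Lorentz, 1993, Chapter 7). There is a universal constant $C_J$ such that, for each $d\ge1$, some even nonnegative trigonometric polynomial $J_d$ of degree at most $d$ satisfies
$$\int_{-\pi}^\pi J_d(u)\,du=1,\qquad\int_{-\pi}^\pi|u|\,J_d(u)\,du\le C_J/d.$$

**Proposition 4 (Small trees reveal large changes).** *Let $U,V\in\mathrm{SST}_n$ with $\|U-V\|\ge\kappa$, and let $d\ge16C_J/\kappa^2$ be an integer. Then*
$$\omega_{2d+2}(U,V)\ge\frac{\kappa^4}{32\,(d+1)^2\,9^{d+1}}.$$

**Proof.** We first approximate the rows of $U$ by polynomials in their Borda scores. For $z\in[-1,1]$, let $\iota(z)$ be the first item whose score is closest to $z$. Then $|s_{\iota(z)}-s_i|\le2|z-s_i|$ for every $i$. Define
$$p_j(\cos\theta)=\int_{-\pi}^\pi U_{\iota(\cos u),j}\,J_d(u-\theta)\,du.$$
The right side is an even trigonometric polynomial in $\theta$. So $p_j$ is a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$.

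Its Chebyshev coefficients have absolute value at most $2$. The absolute coefficients of the $m$th Chebyshev polynomial sum to at most $3^m$. Hence every monomial coefficient of $p_j$ has absolute value at most $3^{d+1}$.

Put $\tilde U_{ij}=p_j(s_i)$. Writing $s_i=\cos\theta$, identity (1) gives
$$n^{-1}\sum_j|U_{ij}-\tilde U_{ij}|\le2\int_{-\pi}^\pi|\cos u-\cos\theta|\,J_d(u-\theta)\,du\le2C_J/d.$$
Construct $\tilde V$ in the same way from the Borda scores of $V$. The entries of $D=U-V$ are bounded by $2$, so
$$\langle D,\tilde U-\tilde V\rangle\ge\|D\|^2-8C_J/d\ge\kappa^2/2.$$

Expand the left side in monomials. There are $2(d+1)$ terms. Each involves a vector $f$ that is the entrywise $m$th power, $m\le d$, of one of the two Borda vectors. For at least one of them, $g_j=n^{-1}\sum_if_iD_{ij}$ satisfies
$$n^{-1}\sum_j|g_j|\ge\frac{\kappa^2}{4(d+1)3^{d+1}}. \tag{10}$$

With independent uniform labels $x,x',z$,
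$$n^{-1}\sum_jg_j^2=\mathbb E[f_xD_{xz}U_{x'z}f_{x'}]-\mathbb E[f_xD_{xz}V_{x'z}f_{x'}].$$
Consider the path $x,z,x'$ with $m$ leaves attached to each end. This tree has $2m+2$ edges, and each expectation above is the change in one of its densities when the edge $xz$ is switched. Thus $n^{-1}\sum_jg_j^2\le2\omega_{2d+2}(U,V)$. Combine this with (10) and the Cauchy-Schwarz inequality. ∎

### A.3 Technical lemmas

The first lemma is the channel comparison used by Polyanskiy and Wu (2020). We include a proof of the form we need.

**Lemma 1 (Noise and erasures).** *Consider two laws for $(X,z_1,\dots,z_T)$, with $X$ discrete and $z_t\in\{-1,1\}$. Let $\sigma_t$ be signs of mean $a$ and let $\zeta_t$ be Bernoulli$(a^2)$, all independent of each other and of $(X,z)$. Put $y_t=\sigma_tz_t$ and $y_t'=\zeta_tz_t$. Let $\mathrm{TV}$ be the total variation distance between the two laws of $(X,y)$, and $\mathrm{TV}'$ that between the two laws of $(X,y')$. Then $\mathrm{TV}^2\le2\log2\cdot\mathrm{TV}'$.*

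**Proof.** The Kullback-Leibler divergence between signs of means $u$ and $v$ is $\mathrm{kl}(u,v)=\int_v^u\frac{u-s}{1-s^2}\,ds$. A change of variables gives $\mathrm{kl}(au,av)\le a^2\,\mathrm{kl}(u,v)$.

Let a fair bit $\xi$ select the law. Fix $t$, and let $S=(X,y_1',\dots,y_{t-1}',y_{t+1},\dots,y_T)$. With $u=\mathbb E[z_t\mid\xi,S]$ and $v=\mathbb E[z_t\mid S]$,
$$I(\xi;y_t\mid S)=\mathbb E\,\mathrm{kl}(au,av)\le a^2\,\mathbb E\,\mathrm{kl}(u,v)=I(\xi;y_t'\mid S).$$
Replacing one coordinate at a time gives $I(\xi;X,y)\le I(\xi;X,y')$.

The left side is at least $\mathrm{TV}^2/2$ by Pinsker's inequality. The two erased laws share a common mixture component of weight $1-\mathrm{TV}'$. Revealing whether that component was used bounds the right side by $\mathrm{TV}'\log2$. ∎

**Lemma 2 (Components).** *Retain each of $T=4\Delta$ uniformly sampled pairs independently with probability $a^2$, and suppose $\beta=44a^2\Delta/n\le1/2$. Given that time $t$ is retained, the probability that its component is not a tree with at most $k$ edges is at most $\beta^k+3\beta/n$. Repeated pairs count as cycles.*

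**Proof.** We count sets of $j$ other retained times that form a connected edge set together with $t$. For each such set there is a tree on the $j+1$ times in which adjacent times share an item. Root this tree at $t$. Given its parent's pair, a time is retained and meets that pair with probability at most $4a^2/n$. By Cayley's formula, the expected number of sets is at most
$$\binom Tj(j+1)^{j-1}\Big(\frac{4a^2}n\Big)^j\le\Big(\frac{4eTa^2}n\Big)^j\le\beta^j.$$
Taking $j=k$ bounds the probability that the component has more than $k$ edges.

If the component has a cycle, take a spanning tree containing $t$, with $j+1$ edges. Some further retained pair lies within its $j+2$ vertices. This has probability at most
$$\sum_{j\ge0}\beta^j\,Ta^2\,\frac{(j+2)(j+1)}{n(n-1)}\le\frac{32Ta^2}{n^2}\le\frac{3\beta}n.\qquad∎$$

**Lemma 3 (Select and scan).** *Let $\mathcal W$ be a fixed list of matrices of norm at most $1$, and suppose $\Delta\ge2L$.*

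1. *If $U=V$, Algorithm 2 returns "no change" with probability at least $1-\delta$.*
2. *If $\max_{w\in\mathcal W}\langle w,U-V\rangle\ge\rho\ge12\tau$, then for each $\alpha\in(0,1)$ it returns an estimate with $|\hat\eta-\eta|<64/(\alpha\rho^2)$ with probability at least $1-\delta-\alpha$.*

**Proof.** Each group has at least $\Delta/(4L)$ observations. By (5), its average misses its mean by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-L/8}$. So with probability at least $1-\delta$, all $2|\mathcal W|$ medians are accurate to within $\tau$. This proves the first claim.

For the second, condition on observations in $\mathcal I_-\cup\mathcal I_+$ for which this event holds. The maximum in step 3 is at least $\rho-2\tau>2\tau$, and $\langle\hat w,U-V\rangle\ge\rho-4\tau\ge2\rho/3$. The summands of the scan are independent with variance at most $1$. Their means are at least $\rho/3-\tau\ge\rho/4$ up to time $\eta$, and at most $-\rho/4$ afterwards.

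If $|\hat\eta-\eta|\ge r$, then for some $j\ge r$ the centered sum $S_j$ of the $j$ summands adjacent to $\eta$ on one side satisfies $|S_j|\ge j\rho/4$. For independent centered variables of variance at most $1$, the inequality of Hájek and Rényi (1955) gives
$$\mathbb P\Big(\max_{j\ge r}\frac{|S_j|}j\ge\varepsilon\Big)\le\frac1{\varepsilon^2}\Big(\frac1r+\sum_{j>r}\frac1{j^2}\Big)\le\frac2{r\varepsilon^2}.$$
The two sides together contribute at most $64/(r\rho^2)$. Take $r=\lceil64/(\alpha\rho^2)\rceil$. ∎

**Lemma 4 (Moments of tree scores).** *Every score (4) satisfies*
$$\mathbb E\|w\|^2\le\Big(1+\frac nN\Big)^k,\qquad\operatorname{Var}\langle w,U-V\rangle\le\frac{4k}N\Big(1+\frac nN\Big)^k.$$

**Proof.** Let $\hat M$ be a batch matrix and $f$ a fixed vector. Then
$$n^{-1}(\hat Mf)_i=\frac{n-1}N\sum_ty_t\,\mathbf 1\{i_t=i\}\,f_{j_t}.$$
Its squared mean is at most $n^{-1}\sum_jf_j^2$, and its variance is at most $(n/N)\,n^{-1}\sum_jf_j^2$. The same bounds hold for $\hat M^\top$, and for a deterministic matrix with entries in $[-1,1]$.

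Evaluate (4) from the leaves inward. Distinct subtrees use independent batches, so the second moment of a product over children factorizes. Each edge multiplies the bound on the entrywise second moment by at most $1+n/N$. This proves the first claim. It remains true if some matrices are transposed, or replaced by deterministic matrices with entries in $[-1,1]$.

Let $M_v=\mathbb E\hat M_v$. Replacing one matrix at a time gives
$$\langle w,U-V\rangle-\mathbb E\langle w,U-V\rangle=\sum_{v=1}^\ell\langle\hat M_v-M_v,\,w_v\rangle.$$
Here $w_v$ is the score of the same tree with $(p(v),v)$ as its distinguished edge. It carries $U-V$ on the edge $00'$, the matrices $\hat M_u$ for $u<v$, and the matrices $M_u$ for $u>v$.

The summands are martingale differences. Also $\langle\hat M_v,w_v\rangle$ is the average of $Z_t(w_v)$ over a batch independent of $w_v$. By (5) and the first claim, each summand has variance at most $\mathbb E\|w_v\|^2/N\le4(1+n/N)^k/N$. The factor $4$ accounts for the entries of $U-V$. ∎

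**Lemma 5 (A net).** *For $0<\varepsilon\le1/2$, the class $\mathrm{SST}_n$ has a $3\varepsilon$-net whose log-cardinality is at most $C\{n\log(1/\varepsilon)+\varepsilon^{-2}\log^2(1/\varepsilon)\}$.*

**Proof.** Divide $[-1,1]$ into $\lceil2/\varepsilon^2\rceil$ intervals of length at most $\varepsilon^2$. Given $U$, order the items by the interval containing their Borda score, breaking ties by index. At most $\lceil2/\varepsilon^2\rceil^n$ orders arise.

Permuting items within intervals turns $U$ into a matrix $U'$ whose rows are nondecreasing in this order. Apply (1) once to the rows and once to the columns. This gives $n^{-2}\sum_{i,j}|U_{ij}-U_{ij}'|\le2\varepsilon^2$, and hence $\|U-U'\|\le2\varepsilon$.

For a fixed order, such matrices are step functions on $[0,1]^2$ that take values in $[-1,1]$ and are monotone in each coordinate. By Gao and Wellner (2007), this function class has $L^2$ metric entropy at most $C\varepsilon^{-2}\log^2(1/\varepsilon)$ at radius $\varepsilon$. Take the union of the resulting nets over all orders. ∎
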